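\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sh}{\mathcal{S}_{\mathbf h}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}
\title{Cold centers give randomly initialized ReLU networks exponentially many affine regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hinz suggested that a ReLU network has more affine regions at initialization if its layers have a hot center, where all neurons are active, than if they have a cold center, where none is. We determine the exponential growth rate in the depth of the number of regions for wide, fully connected networks with independent Gaussian weights and a constant bias, and we find the opposite. For a hot center the rate tends to zero as the width grows. For a cold center it is positive as soon as the weight variance exceeds that of He's initialization, and we give it explicitly. If the input dimension is proportional to the width, the number of regions is then, with high probability, exponential in the total number of neurons. The same holds for He's weights with arbitrarily small negative biases that decay geometrically with the depth.
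\end{abstract}

\section{Introduction}
A feed-forward ReLU network is affine on each of finitely many convex regions, and the number of these regions is a standard measure of its complexity. For input dimension $d$, width $n$ and depth $L$, the present picture has three parts.
\begin{itemize}
\item The maximal number is exponential in the depth. For $n\ge d$ it lies between $\lfloor n/d\rfloor^{d(L-1)}$ and $(en/d)^{dL}$, see \cite{montufar} and the refinements in \cite{serra}, \cite{framework}, \cite{hinz}. The constructions behind the lower bound match the weights of each layer to those of the previous one.
\item Independent random parameters are thought to produce few regions. Hanin and Rolnick \cite{hanin1}, \cite{hanin2} bound the expected density of regions by $(CnL)^d/d!$ when the gradients have bounded moments and the biases have bounded densities. For centered Gaussian parameters and fixed depth, precise asymptotics for the region boundaries are given in \cite{ozkan}.
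\item An initialization with exponentially many regions was designed in \cite{milkert}. It couples the parameters so that the layers compute triangle waves.
\end{itemize}

Hinz \cite{hinz} asked how the number of regions of an initialized network can be maximized, and drew attention to the orientation of the hyperplanes in a layer. A layer has a \emph{hot center} if a central region lies on the active side of all its hyperplanes, and a \emph{cold center} if that region lies on the inactive side of all of them. Hot centers give large activation histograms. This led him to suggest that initializations with hot centers create more regions than those with cold centers.

We settle this question for wide networks with Gaussian weights and a constant bias, where the sign of the bias decides whether the centers are hot or cold. The orientation is indeed decisive, but it acts in the opposite direction. Up to lower order terms in the exponent, the number of regions is
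\[
\chi^{(d-1)L/2}
\]
for an explicit number $\chi\ge1$. We have $\chi>1$ exactly if the centers are cold and the weight variance exceeds the value $2/n$ of He et al.\ \cite{he}. In particular, the layers need not be matched to each other for the number of regions to be exponential in the depth, or even in the number of neurons. To our knowledge, this was not known for any fully connected ReLU network with independent weights.

Section~\ref{sec:prelim} introduces the model. Section~\ref{sec:wide} explains the mechanism and states the main result. Section~\ref{sec:narrow} gives an explicit lower bound for every width, and Section~\ref{sec:summary} is a summary. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
We use the notation of \cite{hinz}. A network is a tuple $\mathbf h=(h_1,\dots,h_L)$ of layer transition functions $h_1:\R^d\to\R^n$ and $h_2,\dots,h_L:\R^n\to\R^n$. We put $f_l=h_l\circ\dots\circ h_1$, and $f_0$ is the identity. The \emph{activation pattern} of an input $x$ records which coordinates of $f_1(x),\dots,f_L(x)$ are positive. The set of attained patterns is $\Sh$, and $|\Sh|$ is the \emph{number of affine regions}.

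\begin{definition}
Let $\sigma>0$ and $b\ne0$. The \emph{Gaussian network} with parameters $(\sigma,b)$ has the layers
\[
h_l(x)=\mathrm{ReLU}(W_lx+b\one),
\]
where $\one=(1,\dots,1)$ and the entries of all $W_l$ are independent with law $N(0,\sigma^2/n)$. It is \emph{hot} if $b>0$ and \emph{cold} if $b<0$.
\end{definition}

The origin lies in a hot center of every layer if $b>0$, and in a cold center if $b<0$. Negating all parameters keeps the hyperplanes of each layer, reverses their orientations, and turns the hot law into the cold law.

Rescaling the input shows that neither $|b|$ nor the variance of $W_1$ affects $|\Sh|$. We therefore assume $b=\pm1$ in all computations. Moreover, for $q>0$,
\begin{equation}\label{eq:rescale}
\text{replacing $(W_l,b)$ by $(qW_l,q^lb)$ for all $l$ multiplies $f_l$ by $q^l$,}
\end{equation}
and this does not change $\Sh$ either.

We write $Z$ for a standard normal variable, $\phi$ and $\Phi$ for its density and distribution function, $u_+=\mathrm{ReLU}(u)$, and $\hat x=x/|x|$.

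\section{Wide networks}\label{sec:wide}
\subsection{Intuitive background and definitions}
Consider one layer $h$ with weight matrix $\sigma n^{-1/2}G$, where $G$ has standard normal entries. The \emph{scale} of a vector $x$ is $s(x)=\sigma|x|/\sqrt n$, the standard deviation of the preactivations at $x$. For $x\ne0$ we use throughout the notation
\begin{equation}\label{eq:notation}
s=s(x),\qquad \beta=b/s,\qquad g=G\hat x,\qquad y=(g+\beta\one)_+ .
\end{equation}
Then $h(x)=sy$, and the scale of $h(x)$ is $s'=\sigma s|y|/\sqrt n$. Let $m$ be the number of active neurons and $\Pi$ the projection onto their coordinates. Off the hyperplanes of the layer, the differential of $h$ is $\sigma n^{-1/2}\Pi G$.

For large $n$ we have $m/n\approx\Phi(\beta)$ and $|y|^2/n\approx Q(\beta)$, where $Q(\beta)=\E(Z+\beta)_+^2$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E\big[Z(Z+\beta)_+\big]=\Phi(\beta),\qquad\text{hence}\qquad Q(\beta)=\Phi(\beta)+\beta\,\E(Z+\beta)_+ .
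\end{equation}
The layer multiplies small angles between inputs of scale $s$ by about $\sqrt{\Phi(\beta)/Q(\beta)}$. By \eqref{eq:stein}, a hot layer contracts angles and a cold layer expands them.

This expansion can be repeated only for inputs whose scale neither dies out nor explodes. Note that $s'/s\approx\sigma\sqrt{Q(\beta)}$, and that $Q$ increases from $0$ to $1/2$ on $(-\infty,0]$.

\begin{definition}\label{def:chi}
If $b<0$ and $\sigma^2>2$, let $\beta_*<0$ be the solution of $\sigma^2Q(\beta_*)=1$, and put
\[
s_*=b/\beta_*,\qquad \chi=\sigma^2\Phi(\beta_*)=\frac{\Phi(\beta_*)}{Q(\beta_*)}>1 .
\]
In all other cases put $\chi=1$.
\end{definition}

The scale $s_*$ is an unstable fixed point, so a typical input leaves it. However, the inputs that die and those that explode are separated by a hypersurface, and its points stay near the scale $s_*$ in all layers. Each layer stretches this hypersurface by $\sqrt\chi$ in each of its $d-1$ directions. After $L$ layers its image has area about $\chi^{(d-1)L/2}$ and still lies near a fixed sphere. A single affine region can account for only a bounded part of this area.

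The activation histogram does not see this effect. The bounds of \cite{framework} and \cite{hinz} use the number of active neurons only through the rank bound $\min(d,m)$, and $m$ is far larger than $d$ on the hypersurface.

\subsection{Main result}
The following theorem confirms this heuristic and shows that no other mechanism gives a larger rate.

\begin{theorem}\label{thm:main}
For all $\sigma>0$, $b\neq0$ and $\varepsilon>0$ there are $\delta,C>0$ such that the Gaussian network has the following properties whenever $2\le d\le\delta n$ and $L\ge1$.
\begin{enumerate}
\item With probability at least $1-L^2e^{-\delta n}$,
\begin{equation}\label{eq:lower}
|\Sh|\ge\tfrac12\,e^{-\varepsilon dL}\,\chi^{(d-1)L/2}.
\end{equation}
\item The expected number of regions satisfies
\begin{equation}\label{eq:upper}
\E|\Sh|\le C^d\binom{nL}{d}\,e^{\varepsilon dL}\,\chi^{(d-1)L/2}.
\end{equation}
\end{enumerate}
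\end{theorem}

The proof is given in Appendices~\ref{app:lower} and~\ref{app:upper}. For $\chi>1$, the regions that we find for \eqref{eq:lower} have non-empty interior and $f_L$ is injective on each of them. They almost surely carry pairwise different affine maps, because the linear parts of these maps are different polynomials in the weights. So the result does not depend on whether one counts patterns or affine pieces.

\begin{corollary}\label{cor:limit}
Let $n\to\infty$ with $2\le d=o(n)$, $L/\log n\to\infty$ and $\log L=o(n)$. Then
\[
\frac{\log|\Sh|}{(d-1)L}\longrightarrow\frac12\log\chi\qquad\text{in probability.}
\]
The limit is positive if and only if the network is cold and $\sigma^2>2$.
\end{corollary}

This follows from \eqref{eq:lower}, \eqref{eq:upper} and Markov's inequality. By \eqref{eq:rescale}, a large weight variance can be traded for decaying biases, so the effect also occurs with the standard weights.

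\begin{corollary}\label{cor:he}
Let $0<q<1$ and $a>0$. Consider a network with independent $N(0,2/n)$ weights in which all biases of layer $l$ equal $-aq^l$. There is $c=c(q)>0$ such that for all $d\ge2$, $n\ge1/c$ and $L\ge1$,
\[
\Prob\Big(|\Sh|\ge\tfrac12\,e^{c\min(d,n)L}\Big)\ge1-L^2e^{-cn}.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:rescale}, we may consider the cold network with $\sigma^2=2/q^2$ instead. Restrict the input to $\min(d,\lfloor\delta n\rfloor)$ coordinates and use \eqref{eq:lower} with $\varepsilon=\frac18\log\chi$.
\end{proof}

No network has more than $2^{nL}$ regions. If $d$ is proportional to $n$, these random networks therefore attain the maximum of $\log|\Sh|$ up to a constant factor.

\begin{example}
For $\sigma^2=4$ and $b<0$ one finds $\beta_*\approx-0.405$ and $\chi\approx1.37$. In a wide network with three inputs, the number of regions then grows by a factor of about $1.37$ per layer. Reversing the orientation of all hyperplanes changes this factor to $1+o(1)$.
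\end{example}

\subsection{A note on earlier work}
The number $\chi$ is the usual order-to-chaos parameter of mean field theory \cite{poole}. The closest earlier work is that of Price et al.\ \cite{price}. They observed that for a shifted ReLU this parameter equals the slope of the variance map, and that the resulting instability obstructs training. They do not consider regions. Exponential growth of the length of curves in random networks was shown in \cite{raghu}. For ReLU this alone does not create regions, as \eqref{eq:rescale} shows.

Counting regions through volumes of zero sets follows \cite{hanin1} and \cite{hanin2}; see \cite{ozkan} for the conditional Kac--Rice formula. Lemma~\ref{lem:uniform} is a version with biases of the weight distribution condition of \cite{hand} and \cite{daskalakis}. The invariant cones in Appendix~\ref{app:lower} are a standard tool of hyperbolic dynamics.

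\section{Networks of arbitrary width}\label{sec:narrow}
\subsection{Motivation: corners of the cold center}
For large $\sigma$ the mechanism has an elementary form. Restrict a cold layer to $d$ of its input coordinates. Its cold center is then a polyhedron in $\R^d$. Opposite each corner of this polyhedron lies a region with exactly $d$ active neurons, and the image of this region covers a neighborhood of the origin in a $d$-dimensional coordinate orthant. If the weights are large, the cold center of the next layer is so small that this neighborhood contains all its corners in that orthant. Every corner thus produces new corners, as in a branching process.

\subsection{Formal statement}
\begin{theorem}\label{thm:corners}
Let $b<0$, $1\le d\le n$, and
\[
0<\rho<\rho_{n,d}:=2^{-d}\binom nd\,\E\Big[\Phi\big(|Z|/\sqrt d\,\big)^{n-d}\Big].
\]
There is $\sigma_0=\sigma_0(n,d,\rho)$ such that $\E|\Sh|\ge\rho^L$ for all $\sigma\ge\sigma_0$ and all $L\ge1$.
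\end{theorem}

\begin{example}
Up to an error of at most $\binom nd2^{d-n}$, the number $2^d\rho_{n,d}$ is the expected number of facets of the convex hull of $n$ Gaussian points in $\R^d$. For fixed $d$, the known asymptotics of that number \cite{renyi}, \cite{raynaud} give $\rho_{n,d}\sim d^{-1/2}(\pi\log n)^{(d-1)/2}$.

For $d=\lceil0.3n\rceil$, restrict the expectation to $|Z|\ge0.83\sqrt d$. The exponential growth rate of $\rho_{n,d}$ in $n$ is then at least
\[
-0.3\log0.6-0.7\log0.7+0.7\log\Phi(0.83)-0.15\cdot0.83^2>0.14>\log1.15 .
\]
Hence, for large $n$, input dimension at least $0.3n$ and $\sigma\ge\sigma_0(n)$, the expected number of regions is at least $1.15^{nL}$ at every depth.
\end{example}

\section{Summary}\label{sec:summary}
The work \cite{hinz} proposed that the orientation of the hyperplanes controls the number of regions at initialization. For wide Gaussian networks we have shown that it does, and that it is the cold center that produces many regions. Table~\ref{tab:summary} compares our results with the extremal bounds.

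\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Parameters & Number of regions & Reference\\
\hline\hline
arbitrary & at most $(en/d)^{dL}$ & \cite{serra}, \cite{framework}\\
\hline
matched between layers & at least $\lfloor n/d\rfloor^{d(L-1)}$ & \cite{montufar}\\
\hline
Gaussian, hot or $\sigma^2\le2$ & $e^{o(dL)}$ & Corollary~\ref{cor:limit}\\
\hline
Gaussian, cold and $\sigma^2>2$ & $\chi^{(d-1)L/2}e^{o(dL)}$ & Corollary~\ref{cor:limit}\\
\hline
Gaussian, cold and $\sigma\to\infty$ & mean at least $(\rho_{n,d}-o(1))^L$ & Theorem~\ref{thm:corners}\\
\hline
\end{tabular}
\caption{Growth of the number of regions with the depth.}
\label{tab:summary}
\end{table}

Our bound for hot networks identifies the exponential rate in the wide limit, but it does not give polynomial growth at a fixed width. The regions found for \eqref{eq:lower} all meet a thin spherical shell in the input space, and we make no claim about their use in training. Finally, our results do not affect the activation histogram join problem of \cite{hinz}, which concerns a single layer.

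\appendix
\section{Basic auxiliary results}
In the proof of Theorem~\ref{thm:main}, the letters $c,C$ denote positive constants that depend only on $\sigma$ and $\varepsilon$ and may change from line to line. The constant $\delta$ is chosen last. Since $2\le d\le\delta n$, making $\delta$ small also makes $n$ large.

A \emph{cell} is a non-empty set consisting of all inputs at which the $nL$ preactivations have prescribed signs in $\{-,0,+\}$. It is a relatively open convex polyhedron on which all preactivations are affine. A \emph{vertex} is a cell of dimension zero.

\begin{lemma}\label{lem:cells}
Let $d\le n$. Almost surely, exactly $d-j$ preactivations vanish on each $j$-dimensional cell, and $|\Sh|$ is at most $3^d$ times the number of vertices. A fixed ray almost surely lies in open cells except at finitely many points.
\end{lemma}
\begin{proof}
Add the neurons one at a time, layer by layer. Since $b\ne0$, a new preactivation is almost surely non-zero at any previously chosen input. So it does not vanish identically on any existing cell, or on any existing piece of the ray. Its zero set there is empty or has codimension one. This proves the first and the last claim.

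As $W_1$ has rank $d$, no cell contains a line. The closure of a cell therefore has an extreme point. At least $d$ preactivations vanish there, so this point is a vertex and exactly $d$ vanish. All other signs of the cell agree with those of the vertex.
\end{proof}

\begin{lemma}\label{lem:uniform}
For every $\eta>0$ there is $c>0$ such that the following holds. Let $1\le k\le cn$, and let $\E_n$ denote the average over $n$ independent standard Gaussian points in $\R^k$. With probability at least $1-e^{-cn}$,
\[
\big|\E_n[uv1_H]-\E[uv1_H]\big|\le\eta\sqrt{\E u^2\,\E v^2}
\]
for all affine functions $u,v$ and all half-spaces $H$, and also for $H=\R^k$.
\end{lemma}
\begin{proof}
A symmetric bilinear form has the same norm as its quadratic form, so we may assume $u=v$ and $\E u^2=1$. Choose $r$ such that $\E(u^2-r^2)_+\le\eta/4$ for all such $u$.

Intersections of two half-spaces cut out at most $(en/(k+1))^{2(k+1)}$ subsets of $n$ points. If $k/n$ is small, the Vapnik--Chervonenkis inequality \cite{vc} shows that, outside an event of exponentially small probability, the empirical and the Gaussian measure of every such intersection differ by at most $\eta/(8r^2)$. Then
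\[
\E_n[u^21_H]\ge\int_0^r2t\,\E_n\big[1_{H\cap\{|u|>t\}}\big]\,dt\ge\E[u^21_H]-\eta/2 .
\]
The standard bounds for the mean and the extreme singular values of a Gaussian sample \cite{vershynin} give $|\E_nu^2-1|\le\eta/2$ for all $u$, again up to an exponentially small probability. Applying the displayed inequality to the complement of $H$ now gives the upper bound.
\end{proof}

\begin{lemma}\label{lem:rice}
Measure lengths by the norm $s(\cdot)$. Let $M$ be a fixed polyhedron of dimension $j\ge1$ with direction space $T$. Let $H$ be the hyperplane of one neuron, and $T_H$ the direction space of $M\cap H$. Then for measurable $F\ge0$,
\[
\E\int_{M\cap H}F(x,T_H)\,dx=\int_M\frac{\phi(\beta)}{s}\,\E\big[|a|\,F(x,T\cap a^\perp)\big]\,dx .
\]
Here $a$ is the orthogonal projection of $-\beta\hat x+\zeta$ onto $T$, the vector $\zeta$ is standard Gaussian in $x^\perp$, and for $j=1$ the left integral is a sum over points.
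\end{lemma}
\begin{proof}
This is the Kac--Rice formula. The preactivation at $x$ has density $\phi(\beta)/s$ at zero. Given that it vanishes, its gradient along $M$ has the law of $a$. The identity follows from the coarea formula, applied to the two projections of the smooth manifold of pairs (weight vector, point of $M$) with preactivation zero.
\end{proof}

\section{Derivation of the lower bounds}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
The claim is trivial if $\chi=1$, so let $b=-1$ and $\sigma^2>2$. Choose $K\ge1$ and then $\eta>0$ such that
\begin{equation}\label{eq:K}
2\sigma+(\sqrt\chi+\eta)K\le(\chi-\eta-\eta K)K,\qquad
\lambda:=\sqrt\chi-\eta-\eta K\ge e^{-\varepsilon}\sqrt\chi .
\end{equation}
This is possible because $\chi>\sqrt\chi$.

\emph{Step 1: one layer.} If tangent vectors are divided by the length of their base point, the differential of a layer at $x$ becomes $D=\Pi G/|y|$. Let $\mathcal I$ be a short compact interval with $s_*$ in its interior. We call the layer \emph{regular} on a linear subspace $E$ if the following holds for all $x\in E$ with $s(x)\in\mathcal I$ and all $t\in E$ with $t\perp x$:
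\begin{enumerate}
\item[(R1)] $y\ne0$, $\ \langle D\hat x,\hat y\rangle\ge\chi-\eta\ $ and $\ |D\hat x|\le2\sigma$;
\item[(R2)] $|\langle Dt,\hat y\rangle|\le\eta|t|\ $ and $\ \big||Dt|-\sqrt\chi\,|t|\big|\le\eta|t|$;
\item[(R3)] $s'<s$ if $s=\min\mathcal I$, and $s'>s$ if $s=\max\mathcal I$.
\end{enumerate}
For $|t|=1$, the quantities $|y|^2$, $\langle g,y\rangle$, $|g|^2$, $\langle Gt,y\rangle$ and $|\Pi Gt|^2$, divided by $n$, are averages of the kind considered in Lemma~\ref{lem:uniform}. By \eqref{eq:stein}, their expectations are $Q(\beta)$, $\Phi(\beta)$, $1$, $0$ and $\Phi(\beta)$. If $\mathcal I$ is short enough, these values satisfy (R1)--(R3) with strict inequalities. Hence the layer is regular on any fixed subspace of dimension at most $d+1$ with probability at least $1-e^{-cn}$.

Call $v\ne0$ \emph{steep} at $x$ if $|v|\le K\langle v,\hat x\rangle$. A steep vector in $E$ is a positive multiple of $\hat x+t$ with $t\perp x$ and $|t|\le K$. By (R1), (R2) and \eqref{eq:K}, its image $Dv$ is steep at $y$. Moreover, let $t\in E$ be orthogonal to $x$, and let $t'$ be the vector of $Dt+\R Dv$ that is orthogonal to $y$. Since $Dv$ is steep, $|t'-Dt|\le K|\langle Dt,\hat y\rangle|\le K\eta|t|$. Therefore
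\begin{equation}\label{eq:expand}
|t'|\ge\lambda|t| .
\end{equation}

\emph{Step 2: one ray.} Fix a unit vector $\omega\in\R^d$. We try to construct segments $J_0\supset J_1\supset\dots\supset J_L$ of the ray $\R_+\omega$ such that the curve $f_l|_{J_l}$ has steep velocity and $s\circ f_l$ maps $J_l$ increasingly onto $\mathcal I$. These conditions define $J_0$.

Suppose that $J_{l-1}$ has been constructed. The first $l-1$ layers cut it into $N_{l-1}$ pieces, each of which lies in an open cell $R$ of these layers. The span of $f_{l-1}(R)$ has dimension at most $d+1$. If $h_l$ is regular on all these spans, the velocity stays steep, so $s\circ f_l$ is strictly increasing on $J_{l-1}$. By (R3) its range contains $\mathcal I$, and we let $J_l$ be the preimage of $\mathcal I$. Otherwise the construction fails, and we set $N_l=\dots=N_L=0$.

The curve $f_{l-1}(J_{l-1})$ has length at most $K|\mathcal I|$ in the norm $s(\cdot)$. By Lemma~\ref{lem:rice}, a neuron of layer $l$ cuts it at most $C$ times in conditional expectation. Hence $\E N_l\le1+Cnl$. As $h_l$ is independent of the earlier layers, the construction fails with probability at most
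\[
\sum_{l=1}^Le^{-cn}\,\E N_{l-1}\le L(1+CnL)e^{-cn}\le\tfrac12L^2e^{-\delta n}.
\]

\emph{Step 3: counting.} Let $R$ be an open cell of the whole network, and let $A$ be the linear part of $f_L$ on $R$. Let $\Sigma_R$ be the set of points $x$ in the closure of $R$ for which $z=f_L(x)$ satisfies
\[
s(z)=s_*,\qquad\langle Ax,z\rangle>0,\qquad\frac{|t'|}{|z|}\ge\lambda^L\frac{|t|}{|x|}\quad\text{for all }t\perp x .
\]
Here $t'$ is the vector of $At+\R Ax$ orthogonal to $z$. Suppose that the construction succeeds, and let $x\in J_L$ be the point with $s(f_L(x))=s_*$. Applying \eqref{eq:expand} in every layer shows that $x$ lies in some $\Sigma_R$; at a breakpoint we take a one-sided limit. By Fubini's theorem and Markov's inequality, with probability at least $1-L^2e^{-\delta n}$ the radial projections of the sets $\Sigma_R$ cover at least half of the unit sphere $S^{d-1}$.

If $\Sigma_R$ is non-empty, then $A$ is injective. The map $x\mapsto\hat z$ therefore embeds $\Sigma_R$ into the intersection of a unit sphere with a $d$-dimensional affine subspace. This intersection has area at most $|S^{d-1}|$. A tangent vector $t+rx$ of the level set $\{s(z)=s_*\}$, with $t\perp x$ and $r\in\R$, is mapped by $A$ to $t'$. It moves $\hat x$ at speed $|t|/|x|$ and $\hat z$ at speed $|t'|/|z|$. So the differential of $\hat z\mapsto\hat x$ has norm at most $\lambda^{-L}$ on the image of $\Sigma_R$.

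By the area formula, the radial projection of $\Sigma_R$ has area at most $\lambda^{-(d-1)L}|S^{d-1}|$. Hence there are at least $\frac12\lambda^{(d-1)L}$ open cells, and \eqref{eq:lower} follows from \eqref{eq:K}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corners}]
Put $a=\sigma/\sqrt n$. For a set $I$ of $d$ coordinates, let $U_I$ be the set of vectors with entries in $(0,a^{-1/2})$ on $I$ and zero elsewhere. For a layer $h$, write $I\to J$ if $h(U_I)\supset U_J$. By symmetry, the probability $\pi_a$ of this event does not depend on $I$, $J$ or the layer. If $\{1,\dots,d\}\to I_1\to\dots\to I_L$ in the successive layers, then some input has the sets of active neurons $I_1,\dots,I_L$. The layers are independent, so $\E|\Sh|\ge\big(\binom nd\pi_a\big)^L$.

Write the weight matrix as $aG$ and put $z=G_{J,I}^{-1}\one$. Suppose that
\begin{equation}\label{eq:corner}
z>0\quad\text{and}\quad G_{J^c,I}\,z<\one\qquad\text{entrywise.}
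\end{equation}
Then for all large $a$ and all $u\in U_J$, the vector $a^{-1}G_{J,I}^{-1}(\one+u_J)$, extended by zeros, lies in $U_I$ and is mapped to $u$. By Fatou's lemma, $\liminf_{a\to\infty}\pi_a$ is at least the probability of \eqref{eq:corner}.

By rotation invariance of $G_{J,I}$ from the right, the direction of $z$ is uniform and independent of $|z|$. By invariance from the left, $\sqrt d/|z|$ is distributed as the distance of one row of $G_{J,I}$ from the span of the others, that is, as $|Z|$. So \eqref{eq:corner} has probability $2^{-d}\,\E\big[\Phi(|Z|/\sqrt d)^{n-d}\big]$, which proves the claim.
\end{proof}

\section{Derivation of the upper bound}\label{app:upper}
We bound the number of vertices by following weighted volumes through the layers. For cold networks the weights are measured in an $L^1$ norm over the scale. In this norm the expansion in the radial direction cancels exactly against the escape from $s_*$, which leaves only $d-1$ expanding directions.

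\subsection{Estimates at a single point}
Let $0<\varepsilon<1$. For cold networks with $\sigma^2>2$, let $s_*$ be as in Definition~\ref{def:chi}. For cold networks with $\sigma^2\le2$, choose $s_*$ so large that $\Phi/Q\le e^\varepsilon$ on $[-1/s_*,0]$. For hot networks put $s_*=1$.

Let $\ell(s)=\max(s,s_*)$. From now on a tangent vector $v$ at $x$ has length $s(v)/\ell(s(x))$, and $\vol$ denotes the corresponding volume. We allow a layer to have any number of neurons between $n-d$ and $n$, still with weight variance $\sigma^2/n$. With the notation \eqref{eq:notation}, its differential in the new metric is $\nu\Pi G$, where
\begin{equation}\label{eq:nu}
\nu=\frac{\sigma}{\sqrt n}\,\frac{\ell(s)}{\ell(s')}\le\frac{\ell(s)}{s|y|},\qquad\text{and}\qquad\nu\le\frac\sigma{\sqrt n}\quad\text{if }s\le s_* .
\end{equation}
For $y\ne0$ put $p=\nu\sqrt m$ and write $\nu\Pi g=q\hat y+w$ with $w\perp y$. Since $\Pi g=y-\beta\Pi\one$, we have
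\begin{equation}\label{eq:qw}
|w|\le|\beta|p,\qquad|q|\le\nu|y|+|\beta|p .
\end{equation}

Let $\xi$ be a unit $j$-vector that spans a subspace $T$, where $1\le j\le d$. Write $\xi=\hat x\wedge\xi_1+\xi_2$ with $\xi_1,\xi_2$ in the exterior algebra of $x^\perp$. Both are decomposable, and $|\xi_1|=\cos\psi$ and $|\xi_2|=\sin\psi$, where $\psi$ is the angle between $x$ and $T$. In the same way, write the image of $\xi$ under $\nu\Pi G$ as $\hat y\wedge\xi_1'+\xi_2'$.

\begin{lemma}\label{lem:local}
We have $\xi_1'=0$ if $m<j$, and $\xi_2'=0$ if $m\le j$. For $m\ge j$,
\begin{align*}
\E\big[\,|\xi_1'|\bigm|g\big]&\le\big(p^{j-1}|q|+\sqrt{j-1}\,\nu p^{j-2}|w|\big)\cos\psi+\sqrt j\,\nu p^{j-1}\sin\psi,\\
\E\big[\,|\xi_2'|\bigm|g\big]&\le p^{j-1}|w|\cos\psi+p^j\sin\psi .
\end{align*}
\end{lemma}
\begin{proof}
The first claim holds because the range of $\Pi$ has dimension $m$ and contains $y$. The restriction of $G$ to $x^\perp$ is independent of $g$. So a decomposable unit $k$-vector in $x^\perp$ is mapped to $\nu^k$ times the wedge product of $k$ independent standard Gaussian vectors in the range of $\Pi$. Write this image as $\hat y\wedge\zeta_1+\zeta_2$. A Gaussian $k\times k$ determinant has second moment $k!$, so
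\[
\E\big[|\zeta_1|^2\bigm|g\big]=\nu^{2k}k!\tbinom{m-1}{k-1}\le k\nu^2p^{2k-2},\qquad
\E\big[|\zeta_2|^2\bigm|g\big]=\nu^{2k}k!\tbinom{m-1}{k}\le p^{2k}.
\]
Apply this to $\xi_2$ with $k=j$ and to $\xi_1$ with $k=j-1$, and use the identity
\[
(q\hat y+w)\wedge(\hat y\wedge\zeta_1+\zeta_2)=\hat y\wedge(q\zeta_2-w\wedge\zeta_1)+w\wedge\zeta_2 .\qedhere
\]
\end{proof}

The factor $\nu$ is large when a point of large scale is mapped close to the origin. The next lemma controls this event.

\begin{lemma}\label{lem:density}
There is $c_0\in(0,1)$ such that the following holds for small $\delta$. If $s>s_*$ and $1\le k\le d+1$, then on the event $\{m\ge k\}$ the variable $\tau=|y|/\sqrt n$ has a density of at most $e^{-c_0n}\tau^{k-1}$ on $(0,c_0)$.
\end{lemma}
\begin{proof}
Each neuron is inactive with probability at most $r=\Phi(1/s_*)\in(\frac12,1)$. Each active coordinate of $y$ has density at most $(2\pi)^{-1/2}$. The ball of radius $\sqrt n$ in $\R^m$ has volume at most $(2\pi en/m)^{m/2}$. For $\tau<c_0$, the density is therefore at most
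\[
\sum_{m=k}^n\binom nm r^{n-d-m}\Big(\frac{en}m\Big)^{m/2}m\tau^{m-1}
\le r^{n-d}c_0^{-k}\tau^{k-1}\sum_{m=1}^nm\Big(\frac{(2c_0)^{2/3}en}{m}\Big)^{3m/2}.
\]
Since $(aen/m)^m\le e^{an}$ for $a>0$, the last sum is at most $n^2\exp(3c_0^{2/3}n)$. Now choose $c_0$ small, and then $\delta$ small.
\end{proof}

We call the pair $(s,g)$ \emph{singular} if $s>s_*$ and $\tau<c_0$. Put $C_0=\max(\sigma,1/c_0)$. By \eqref{eq:nu}, a non-singular pair satisfies
\begin{equation}\label{eq:crude}
\nu\le C_0/\sqrt n,\qquad p\le C_0,\qquad|q|,|w|\le C_0|g|/\sqrt n .
\end{equation}
For cold networks put $\Lambda=\langle g,y\rangle/|y|^2$. Then $\Lambda\ge1$, and for fixed $g$ we have $\Lambda=d\log s'/d\log s$ wherever $y\neq0$. For hot networks put $\Lambda=1$.

\begin{lemma}\label{lem:typical}
There are a constant $s_1>s_*$ and an event $\mathcal G$, which depends only on $g$ and has probability at least $1-e^{-cn}$, with the following property. On $\mathcal G$ we have $|g|\le2\sqrt n$ and, for all $s$ with $y\ne0$,
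\[
p\le\bar p:=e^\varepsilon\sqrt\chi,\qquad\max(p,|q|)\le e^\varepsilon\Lambda,\qquad p\le e^\varepsilon\ \text{ if }s>s_1 .
\]
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the event of Lemma~\ref{lem:uniform} for $k=1$ and the sample $g_1,g_2,\dots$. We write $\lesssim$ and $\approx$ for relations that hold on $\mathcal G$ up to a factor that tends to $1$ as $\eta,\delta\to0$, uniformly in $s$. For $\beta$ in a compact set, $m/n\approx\langle g,y\rangle/n\approx\Phi(\beta)$ and $|y|^2/n\approx Q(\beta)$. So \eqref{eq:nu} gives $p^2\lesssim\Phi(\beta)/Q(\beta)$ for $s\ge s_*$. As $\Phi(0)=Q(0)$, this proves the last claim.

Let the network be cold. The ratio $Q(\beta)/\Phi(\beta)$ is the second moment of the density proportional to $e^{\beta u-u^2/2}$ on $u>0$, so it increases with $\beta$. This gives $p\le\bar p$ for $s\ge s_*$. For $s\le s_*$ we use \eqref{eq:nu} and the fact that $m$ and $|y|$ increase with $\beta$. We obtain
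\[
p^2\lesssim\sigma^2\Phi(-1/s_*)\le\chi,\qquad(\nu|y|)^2\lesssim\sigma^2Q(-1/s_*)\le1 .
\]
Thus $\nu|y|\lesssim1$ for all $s$, and $q=\nu|y|\Lambda\lesssim\Lambda$. Now fix $\beta_1\le-1/s_*$ with $\sigma^2\Phi(\beta_1)\le1$. For $\beta\le\beta_1$ we have $p\lesssim1\le\Lambda$. For $\beta\ge\beta_1$ we have $p\lesssim\sqrt{\Phi/Q}\le\Phi/Q\approx\Lambda$.

Let the network be hot. By \eqref{eq:stein}, $Q(\beta)\ge\Phi(\beta)+\beta^2\ge(1+\beta^2)/2$, so $|y|^2/n\approx Q(\beta)$ holds uniformly for all $\beta>0$. Furthermore $\E[Z^21_{\{Z>-\beta\}}]=\Phi(\beta)-\beta\phi(\beta)\le\Phi(\beta)$. With \eqref{eq:nu} and $|q|\le\nu|\Pi g|$ we get
\[
\max(p,|q|)^2\lesssim\max(1,\beta^2)\,\Phi(\beta)/Q(\beta)\le1 .\qedhere
\]
\end{proof}

\subsection{Weighted volumes}
Put $\kappa=\varepsilon/(4C_0)$ and choose $\gamma\in(0,\frac12]$ with $(C_0/\sigma)^\gamma\le e^\varepsilon$. We define a norm on measurable weights $\alpha:(0,\infty)\to[0,\infty]$, and a special weight $\alpha_0$, by
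\begin{align*}
\|\alpha\|&=\int_0^\infty\alpha(s)\,\frac{ds}s,&\alpha_0(s)&=\min(s,1/s)&&\text{for cold networks,}\\
\|\alpha\|&=\sup_{s>0}\ell(s)^\gamma\alpha(s),&\alpha_0(s)&=\min(1,1/s)&&\text{for hot networks.}
\end{align*}
In both cases
\begin{equation}\label{eq:norm}
\|\alpha_0\|\le C,\qquad\int_0^\infty\alpha(s)\,\frac{ds}{\ell(s)}\le C\|\alpha\| .
\end{equation}

A \emph{$j$-surface} $M$ is a finite family of $j$-dimensional polyhedra, and integrals over $M$ are summed over the family. For a layer $h$, the $j$-surface $hM$ is obtained by cutting the polyhedra along the hyperplanes of $h$ and taking the images of those $j$-dimensional pieces on which $h$ is injective. With $\psi$ the angle between $x$ and the direction space of the polyhedron, put
\[
A^\alpha(M)=\int_M\alpha(s)\,(\cos\psi+\kappa\sin\psi)\,d\vol,\qquad
B(M)=\int_{M\cap\{s>s_*\}}\sin\psi\,d\vol .
\]

\begin{proposition}\label{prop:layer}
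Let $1\le j\le d$. For every weight $\alpha$ there is a weight $\alpha'$ with $\|\alpha'\|\le e^{5\varepsilon}\bar p^{\,j-1}\|\alpha\|$ such that every fixed $j$-surface $M$ satisfies
\begin{align}
\E A^\alpha(hM)&\le A^{\alpha'}(M)+Ce^{-c_0n}\|\alpha\|\,B(M),\label{eq:A}\\
\E B(hM)&\le C^jA^{\alpha_0}(M)+e^{2\varepsilon j}B(M).\label{eq:B}
\end{align}
\end{proposition}
\begin{proof}
By the area formula, the left-hand sides are the integrals over $M$ of
\[
\E\big[\alpha(s')(|\xi_1'|+\kappa|\xi_2'|)\big]\qquad\text{and}\qquad\E\big[1_{\{s'>s_*\}}|\xi_2'|\big].
\]
We bound these integrands. Only the event $m\ge j$ contributes.

\emph{Non-singular pairs in \eqref{eq:A}.} By \eqref{eq:crude} we have $\sqrt j\,\nu\le C_0\sqrt\delta$, and on $\mathcal G$ also $\kappa|w|\le\varepsilon/2$. For small $\delta$, Lemmas~\ref{lem:local} and~\ref{lem:typical} and the bounds \eqref{eq:crude} give
\begin{gather*}
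\E\big[\,|\xi_1'|+\kappa|\xi_2'|\bigm|g\big]\le\Gamma\Lambda\,(\cos\psi+\kappa\sin\psi),\\
\text{where}\quad\Gamma=e^{2\varepsilon}\bar p^{\,j-1}+C^j\big(1+|g|/\sqrt n\big)1_{\mathcal G^c}.
\end{gather*}
The variable $\Gamma$ does not depend on $s$. By the Cauchy--Schwarz inequality, $\E\Gamma\le e^{3\varepsilon}\bar p^{\,j-1}$ for small $\delta$. The non-singular pairs thus contribute at most $A^{\alpha_1}(M)$, where
\[
\alpha_1(s)=\E\big[\Gamma\Lambda\,\alpha(s')\,;\ y\ne0,\ (s,g)\text{ non-singular}\big].
\]
In the cold case we fix $g$ and substitute $s'$ for $s$. As $\Lambda\,ds/s=ds'/s'$, this gives $\|\alpha_1\|\le\|\alpha\|\,\E\Gamma$. In the hot case, \eqref{eq:nu} and \eqref{eq:crude} give $\ell(s)/\ell(s')\le C_0/\sigma$, so $\|\alpha_1\|\le e^\varepsilon\|\alpha\|\,\E\Gamma$.

\emph{Singular pairs in \eqref{eq:A}.} Put $\mu=s'/\ell(s')\le1$. Since $s>s_*$, we have $\nu|y|=\mu$ and $\sqrt j\,\nu\le p\le\mu/\tau$. By Lemma~\ref{lem:local} and \eqref{eq:qw},
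\[
\E\big[\,|\xi_1'|+|\xi_2'|\bigm|g\big]\le\tau^{1-j}\cos\psi+3\mu\tau^{-j}\big(s^{-1}\cos\psi+\sin\psi\big).
\]
We multiply by $\alpha(s')$, recall that $s'=\sigma s\tau$, and apply Lemma~\ref{lem:density} with $k=j$. The first term contributes at most $A^{\alpha_2}(M)$, where
\[
\alpha_2(s)=e^{-c_0n}1_{\{s>s_*\}}\int_0^1\alpha(\sigma s\tau)\,d\tau .
\]
For both norms, $\|\alpha_2\|\le Ce^{-c_0n}\|\alpha\|$. For the second term, \eqref{eq:norm} gives
\[
\E\big[\mu\tau^{-j}\alpha(s')\,;\ m\ge j,\ \tau<c_0\big]\le e^{-c_0n}\int_0^\infty\alpha(s')\frac{ds'}{\ell(s')}\le Ce^{-c_0n}\|\alpha\| .
\]
Its contribution is therefore at most $Ce^{-c_0n}\|\alpha\|\,(A^{\alpha_0}(M)+B(M))$. This proves \eqref{eq:A} with $\alpha'=\alpha_1+\alpha_2+Ce^{-c_0n}\|\alpha\|\alpha_0$.

\emph{Proof of \eqref{eq:B}.} For $s>s_*$, Lemma~\ref{lem:local} and \eqref{eq:qw} bound the integrand by
\[
\E[p^j;\,m>j]\,\big(s^{-1}\cos\psi+\sin\psi\big).
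\]
By Lemma~\ref{lem:density} with $k=j+1$, singular pairs add at most $e^{-c_0n}$ to this expectation. The expectation is therefore at most $C^j$. For $s>s_1$ it is at most $e^{\varepsilon j}+C_0^je^{-cn}+e^{-c_0n}\le e^{2\varepsilon j}$. On $[s_*,s_1]$ the weight $\alpha_0$ is bounded below, and on $[s_*,\infty)$ we have $s^{-1}\le C\alpha_0(s)$.

For $s\le s_*$ no pair is singular, and the integrand is at most $C^j\,\E[(1+|g|/\sqrt n)1_{\{s'>s_*\}}]$. This is at most $C^j\alpha_0(s)$; in the cold case we use $1_{\{s'>s_*\}}\le s'/s_*$ and $s'\le\sigma s|g|/\sqrt n$. Since $\cos\psi+\kappa\sin\psi\ge\kappa$, these estimates give \eqref{eq:B}.
\end{proof}

\begin{lemma}\label{lem:slice}
Let $M$ be a fixed $j$-surface and $H$ the hyperplane of one neuron. If $j\ge2$, then
\[
\E A^\alpha(M\cap H)\le C\sqrt j\,A^\alpha(M),\qquad\E B(M\cap H)\le C\sqrt j\,\big(A^{\alpha_0}(M)+B(M)\big).
\]
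If $j=1$, the expected number of points of $M\cap H$, counted with multiplicity, is at most $C(A^{\alpha_0}(M)+B(M))$.
\end{lemma}
\begin{proof}
In the present metric, the factor $\phi(\beta)/s$ in Lemma~\ref{lem:rice} becomes $\ell(s)\phi(\beta)/s$. Even after multiplication by $1+|\beta|$, this is at most $C\min(s,1)$. The contraction $\iota_a\xi$ has length $|a|$, spans $T\cap a^\perp$, and equals
\[
-\hat x\wedge\iota_\zeta\xi_1+\big(\iota_\zeta\xi_2-\beta\xi_1\big).
\]
Its expected length is at most $|\beta|+\sqrt j$, which gives the first inequality. The term in brackets has expected length at most $|\beta|\cos\psi+\sqrt j\sin\psi$, which gives the second. For $j=1$ only the term in brackets is present, and the last claim follows.
\end{proof}

\subsection{Counting the vertices}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Fix a set $\mathcal Z$ of $d$ neurons. Start with the $d$-surface $\R^d$ and go through the layers. In each layer, first intersect the current surface with the hyperplanes of those neurons of $\mathcal Z$ that lie in this layer, and then apply the layer formed by the remaining neurons. Stop after the last neuron of $\mathcal Z$. Each operation is independent of the previous ones, and the result is a finite family of points.

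Every vertex $x$ at which exactly the preactivations in $\mathcal Z$ vanish gives its own member of this family. Indeed, each $f_l$ is injective on the cell of the first $l$ layers that contains $x$. Otherwise $f_l$ would be constant on a segment through $x$ in that cell, and so would all signs. Hence the piece that contains the image of $x$ is never discarded.

For a random surface $M$ put
\[
V(M)=\sup_{\|\alpha\|\le1}\E A^\alpha(M)+\theta\,\E B(M),\qquad\theta=\varepsilon C_1^{-d},
\]
where the constant $C_1$ is so large that $C^j\|\alpha_0\|\le C_1^d$ for the constant $C$ in \eqref{eq:B} and all $j\le d$. For small $\delta$, the coefficient $Ce^{-c_0n}$ in \eqref{eq:A} is at most $\varepsilon\theta$. By Proposition~\ref{prop:layer}, applying a layer then multiplies $V$ by at most
\[
\max\big(e^{5\varepsilon}\bar p^{\,d-1},\,e^{2\varepsilon d}\big)+\varepsilon\le e^{7\varepsilon d}\chi^{(d-1)/2}.
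\]
By Lemma~\ref{lem:slice}, each of the first $d-1$ intersections multiplies $V$ by at most $C\sqrt d$. The last intersection produces at most $C\theta^{-1}V$ points in expectation.

The initial surface has $\psi=0$. In polar coordinates, \eqref{eq:norm} gives $V(\R^d)\le C|S^{d-1}|\le(C/\sqrt d)^d$. Altogether, the expected number of vertices that belong to $\mathcal Z$ is at most
\[
C^d\,e^{7\varepsilon dL}\,\chi^{(d-1)L/2}.
\]
We sum over the $\binom{nL}d$ sets $\mathcal Z$, apply Lemma~\ref{lem:cells}, and replace $\varepsilon$ by $\varepsilon/7$. This proves \eqref{eq:upper}.
\end{proof}

\end{document}
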